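# DISTRIBUTION-FREE POINTWISE CONSISTENCY OF REPEATED KERNEL SMOOTHING

Claude

*Autonomous unpublished manuscript*

The kernel regression estimate, with $h\to0$ and $nh^d\to\infty$, is applied to its own fitted values, a fixed number $k\ge2$ of passes being made in all. We ask whether the result converges to the regression in probability at almost all $x\in R^d$, whatever the distribution of $X$. For the window kernel the answer depends on the norm. If the unit sphere contains no segment of length one, as for $l_2$, then $E|Y|<\infty$ suffices. If it contains a segment longer than one, as for $l_\infty$ with $d\ge2$, then $E|Y|\log^+|Y|<\infty$ suffices and, for bandwidths with $h(n+1)/h(n)\to1$, no weaker moment condition does. For such bandwidths, a covering property characterizes the norms for which the first moment is enough. For radial Lipschitz kernels whose decreasing profile and its derivative are $O(t^{-d-\delta})$, $\delta>0$, the first moment is enough in every norm.

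*AMS subject classifications.* Primary 62G08; secondary 28A15, 42B25.
*Key words and phrases.* Kernel estimate, twicing, universal consistency, maximal inequality.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with values in $R^d\times R$. Write $\mu$ for the law of $X$ and $m(x)=E\{Y\mid X=x\}$. Starting from $m_n^{(0)}(X_i)=Y_i$, and reading $0/0$ as $0$, define

$$m_n^{(k)}(x)=\sum_{i=1}^n m_n^{(k-1)}(X_i)K((x-X_i)/h)\Big/\sum_{j=1}^nK((x-X_j)/h).$$

Thus $m_n^{(1)}$ is the usual kernel estimate. Tukey's twicing [13] gives $2m_n^{(1)}-m_n^{(2)}$, and $k$ steps of $L_2$ boosting give $\sum_{j=1}^k(-1)^{j-1}\binom kj m_n^{(j)}$.

Fix any norm on $R^d$. The bandwidth satisfies

$$h(n)\to0, \tag{1}$$

$$nh^d(n)\to\infty. \tag{2}$$

The Borel kernel $K$ satisfies, with positive constants,

$$c_1H(\|x\|)\le K(x)\le c_2H(\|x\|),\qquad K(x)\ge c\ \text{ for }\|x\|\le r, \tag{3}$$

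where

$$H\text{ is bounded and nonincreasing, and }t^dH(t)\to0\text{ as }t\to\infty. \tag{4}$$

Under (1)–(4) and $E|Y|<\infty$, Greblicki, Krzyżak and Pawlak [5] proved that $m_n^{(1)}(x)\to m(x)$ in probability for almost all $(\mu)$ $x$, with no condition on $\mu$. They extended a theorem of Devroye [2] for $H=I_{[0,1]}$, which we call the *window case*. Their theorem holds for $l_2$ and $l_\infty$ alike. The analyses of repeated smoothing known to us, such as [4], [10] and [12], concern bias and variance under smoothness assumptions on the design and the regression.

We ask whether the theorem of [5] survives a second pass, and find that the two norms now behave differently. With the Euclidean window it holds for every fixed number of passes. With the cubic window and $d\ge2$, the second pass can diverge almost everywhere, and the exact moment condition is $E|Y|\log^+|Y|<\infty$ for each $k\ge2$. The difference disappears when $H$ is Lipschitz and

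$$H(t)+|H'(t)|\le C(1+t)^{-d-\delta}\quad\text{a.e., for some }\delta>0. \tag{5}$$

In the negative results we assume

$$h(n+1)/h(n)\to1. \tag{6}$$

To describe the role of the norm, let $S(x,h)$ be the closed ball with center $x$ and radius $h$. A *chain* is a finite sequence $(x_i,y_i,h_i)$ with $0<h_{i+1}\le h_i/2$ and

$$\|y_i\|\le h_i,\qquad\|x_i-y_i\|\le h_i,\qquad x_j\notin S(x_i,h_i)\cup S(y_i,h_i)\ \text{ for }j>i. \tag{7}$$

The norm has *property* (B) if the lengths of its chains are bounded. This is a two-step analogue of the weak Besicovitch covering property, for which see [11].

## 2. Preliminaries and lemmas

The population counterpart of $m_n^{(k)}$ is the $k$th power of the operator

$$U_hf(x)=\frac1{D_h(x)}\int K\Big(\frac{x-y}h\Big)f(y)\,\mu(dy),\qquad D_h(x)=\int K\Big(\frac{x-y}h\Big)\mu(dy).$$

We evaluate it on the support of $\mu$, where $D_h>0$. Suprema over $h$ are taken over the values $h(n)$. Constants $C$ may depend on the norm, the kernel and the number of passes, but not on $\mu$.

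We use three known facts. First, cutting a ball into sets of diameter at most $b$ gives

$$\int_{S(x,a)}\frac{\mu(dy)}{\mu(S(y,b))}\le C(1+a/b)^d; \tag{8}$$

compare [3]. Second, let $Mf(x)$ be the supremum of the $\mu$-averages of $|f|$ over balls centered at $x$. Besicovitch's covering theorem gives

$$\mu\{Mf>t\}\le Ct^{-1}\int|f|\,d\mu. \tag{9}$$

Hence $M$ is bounded on $L^q(\mu)$ for $q>1$ and maps $L\log^jL$ into $L\log^{j-1}L$. By (3), $|U_hf|\le CMf$. Third, by Lemmas 1 and 2 of [5], conditions (1)–(4) imply, for $\mu$ integrable $f$,

$$U_hf\to f\quad\text{and}\quad nD_h\to\infty\qquad\text{almost everywhere }(\mu). \tag{10}$$

The proofs there use the norm only through Besicovitch's differentiation theorem, which holds for every norm.

Put $G_h^1(x,z)=K((x-z)/h)$ and

$$G_h^{j+1}(x,z)=\int G_h^j(x,y)\,\frac{K((y-z)/h)}{D_h(y)}\,\mu(dy).$$

Then

$$D_h(x)U_h^jf(x)=\int G_h^j(x,z)f(z)\,\mu(dz),\qquad \int G_h^j(x,z)\,\mu(dz)=D_h(x). \tag{11}$$

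Comparable kernels give comparable operators on nonnegative functions. In Lemmas 2–4 we therefore take $K(x)=H(\|x\|)$.

All our coverings come from one *selection rule*. Suppose that each point $x$ of a bounded set $E$ has a radius $h(x)$, these radii being bounded, and a function $\phi_x\ge0$ with $\phi_x\ge1$ on $S(x,r_0h(x))$, where $r_0>0$ is fixed. Class $j$ consists of the points with $2^{-j-1}<h(x)\le2^{-j}$. Go through the classes in increasing order of $j$. In each class, keep choosing points at which the sum of all previously chosen functions is less than one. The points chosen in class $j$ are $r_02^{-j-1}$-separated, so there are finitely many. The sum of all chosen functions is at least one on $E$. Unbounded sets are handled by exhaustion.

**LEMMA 1.** *If the unit sphere contains no segment of length one, then* (B) *holds. If it contains a segment of length greater than one, then* (B) *fails.*

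PROOF. Let $Z$ be the compact set of pairs $(x,y)$ with $\|y\|\le1$ and $\|x-y\|\le1$. Under the first hypothesis, each $(x,y)\in Z$ has a neighborhood $V$ in $Z$ and a number $t>0$ such that

$$sx''\in S(x',1)\cup S(y',1)\quad\text{for }0\le s\le t\text{ and }(x',y'),(x'',y'')\in V.$$

This is clear if $\|x\|<1$. Otherwise the segment $[0,x]\subset S(y,1)$ cannot lie in the boundary, so $\|tx-y\|<1$ for some $t\in(0,1]$. For small $V$, the convex set $S(y',1)$ then contains both $0$ and $tx''$.

Cover $Z$ by finitely many such $V$. A long enough chain has indices $i<j$ for which $(x_i,y_i)/h_i$ and $(x_j,y_j)/h_j$ lie in the same $V$ and $h_j/h_i\le t$. This contradicts (7).

Now let the sphere contain a segment $[p,q]$ with $\|p-q\|>1$. Take a linear functional $\ell$ of norm one with $\ell(p)=\ell(q)=1$. For $1\le i\le N$ put

$$h_i=\varepsilon^i,\qquad y_i=-(h_i-i\eta)p,\qquad x_i=y_i+h_iq.$$

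For $j>i$,

$$\ell(x_j-y_i)=h_i+(j-i)\eta,\qquad\|x_j-x_i\|\ge(\|p-q\|-2\varepsilon)h_i-i\eta.$$

Both exceed $h_i$ if first $\varepsilon>0$ and then $\eta>0$ are small. So there are chains of every length. ∎

The next lemma is the main step. Inequality (9) alone would give the exponent $-1$, and we need a strict improvement.

**LEMMA 2.** *In the window case, assume* (B). *Let $g\ge0$ be integrable and $A_h=\{U_hg\ge1\}$. Then, for $0<p\le1$,*

$$\mu\{\sup_hU_hI_{A_h}>p\}\le Cp^{-2/3}\int g\,d\mu.$$

PROOF. Let $\Omega=\bigcup_hA_h$. By (9), $\mu(\Omega)\le C\int g\,d\mu$. For $x$ in the set to be estimated, choose $h(x)$ measurably so that $T_x=A_{h(x)}\cap S(x,h(x))$ has measure

$$a(x)>pD_{h(x)}(x).$$

Put $\beta=p^{1/3}$. Let $E_1$ consist of those $x$ for which

$$D_{h(x)}(y)\le a(x)/\beta \tag{12}$$

for almost all $y\in T_x$, and let $E_2$ consist of the others.

Each $x\in E_2$ has a point $y\in T_x$ with $D_{h(x)}(x)\le p^{-2/3}D_{h(x)}(y)$. Apply the selection rule to the indicators of $S(x,h(x))\cup S(y,h(x))$, obtaining triples $(x_i,y_i,h_i)$.

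The balls $S(y_i,h_i)$ have bounded overlap. Indeed, by separation, a point $z$ lies in boundedly many of them in each class. Take at most one ball containing $z$ from each even class, or from each odd class. After translation by $-z$, the corresponding triples form a chain, so (B) bounds their number. Since $y_i\in A_{h_i}$,

$$\mu(E_2)\le2p^{-2/3}\sum_iD_{h_i}(y_i)\le2p^{-2/3}\sum_i\int_{S(y_i,h_i)}g\,d\mu\le Cp^{-2/3}\int g\,d\mu.$$

For $x\in E_1$, remove from $T_x$ the null set where (12) fails. The function

$$W(y)=\int_{E_1}\frac{I_{T_x}(y)}{a(x)}\,\mu(dx)$$

vanishes off $\Omega$ and has integral $\mu(E_1)$. Moreover,

$$\int W^2d\mu\le2\int_{E_1}\frac{J(x)}{a(x)}\,\mu(dx),\qquad J(x)=\int_{\{x'\in E_1:\,h(x')\le h(x)\}}\frac{\mu(T_x\cap T_{x'})}{a(x')}\,\mu(dx').$$

Fix $x$ and write $h=h(x)$. A point $x'$ with $h(x')\le h/2$ contributes only if it is within $h/2$ of a point of $T_x$. Such points are covered by the balls of radius $h$ about a maximal $h/2$-separated subset of $T_x$. There are boundedly many of these balls, and the integrand is at most one. By (12), this part of $J(x)$ is at most $Ca(x)/\beta$.

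If $h/2<h(x')\le h$ and $y\in T_{x'}$, then $x'\in S(y,h)$ and $a(x')\ge\beta\mu(S(y,h/2))$. By Fubini's theorem, (12) and (8), the rest of $J(x)$ is at most

$$\int_{T_x}\frac{D_h(y)}{\beta\mu(S(y,h/2))}\,\mu(dy)\le Ca(x)/\beta^2.$$

Thus $\int W^2d\mu\le C\beta^{-2}\mu(E_1)$. The Cauchy–Schwarz inequality gives $\mu(E_1)\le C\beta^{-2}\mu(\Omega)$, and $\beta^{-2}=p^{-2/3}$. ∎

**LEMMA 3.** *Assume either the window case and* (B), *or* (5). *Then, for every $k\ge2$, integrable $f\ge0$ and $t>0$,*

$$\mu\{\sup_hU_h^kf>t\}\le Ct^{-1}\int f\,d\mu.$$

PROOF. *The window case.* We show by induction that for each $j$ there is $\theta_j<1$ such that, for all $g$ and $p$ as in Lemma 2,

$$\mu\{\sup_hU_h^jI_{A_h}>p\}\le Cp^{-\theta_j}\int g\,d\mu. \tag{13}$$

Lemma 2 is the case $j=1$. Assume (13), and put $\gamma=(1-\theta_j)/2$, $\tau=p^\gamma$ and $\varphi=\sup_hU_hI_{A_h}$. With $\Omega$ as before,

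$$U_hI_{A_h}\le I_{A_h'}+\min(\varphi,\tau),\qquad A_h'=\{U_h(I_\Omega/\tau)\ge1\}.$$

Applying (13) to $I_\Omega/\tau$ gives

$$\mu\{\sup_hU_h^jI_{A_h'}>p/2\}\le Cp^{-\theta_j-\gamma}\int g\,d\mu.$$

For $q>1$, the $L^q$ bound for $M$ and Lemma 2 give

$$\mu\{M^j\min(\varphi,\tau)>p/2\}\le C_qp^{-q}\int\min(\varphi,\tau)^qd\mu\le C_qp^{-q+\gamma(q-2/3)}\int g\,d\mu.$$

We have $\theta_j+\gamma<1$, and $q-\gamma(q-2/3)<1$ for $q$ near one. This completes the induction.

By homogeneity, take $t=5$. With $A_{h,l}=\{U_h(2^{-l}f)\ge1\}$,

$$U_h^kf\le1+\sum_{l\ge0}2^{l+1}U_h^{k-1}I_{A_{h,l}}.$$

If the left side exceeds $5$, then $U_h^{k-1}I_{A_{h,l}}>2^{-l}(l+1)^{-2}$ for some $l$. By (13), the set where this happens for some $h$ has measure at most

$$C\sum_{l\ge0}2^{-l}\big(2^l(l+1)^2\big)^{\theta_{k-1}}\int f\,d\mu\le C\int f\,d\mu.$$

*The case* (5). Put $\psi(u)=(1+\|u\|)^{-d-\delta}$. By (8), $\int\psi((w-y)/h)D_h(y)^{-1}\mu(dy)\le C$ for every $w$. One of $\|x-y\|$ and $\|y-z\|$ is at least $\|x-z\|/2$. Induction on $j$ therefore gives, for $\|z-z'\|\le h$,

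$$G_h^j(x,z)\le C\psi\Big(\frac{x-z}h\Big),\qquad|G_h^j(x,z)-G_h^j(x,z')|\le C\psi\Big(\frac{x-z}h\Big)\frac{\|z-z'\|}h. \tag{14}$$

For $x\in E=\{\sup_hU_h^kf>t\}$, choose $h(x)$ with $U_{h(x)}^kf(x)>t$. Apply the selection rule to $\phi_x=c^{-1}(G^1_{h(x)}+G^k_{h(x)})(x,\cdot)$. Let $x_i$, $h_i$ and $\phi_i$ be the chosen points, radii and functions. By (11),

$$\mu(E)\le\sum_i\int\phi_i\,d\mu\le\frac2t\int f\sum_i\phi_i\,d\mu.$$

It remains to bound $\sum_i\phi_i(z)$, and we may consider a finite initial part of the sum.

Let $\rho=\min_i(\|z-x_i\|+h_i)$ be attained at $i_0$. The indices with $h_i>2\rho$ precede $i_0$, so their functions sum to less than one at $x_{i_0}$. By (14) and separation, moving from $x_{i_0}$ to $z$ changes the contribution of class $j$ by at most $C\rho2^j$. These changes have a bounded sum.

An index of class $j$ with $h_i\le2\rho$ satisfies $1+\|z-x_i\|/h_i\ge\rho2^j$. By (14) and separation, such indices contribute at most $C(\rho2^j)^{-\delta}$. These terms also have a bounded sum, since $\rho2^j>1/4$. ∎

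Without (B), one logarithm is lost, however many passes are made.

**LEMMA 4.** *In the window case, for every norm and $k\ge2$, there is a constant $C_1$ such that, for $f\ge0$,*

$$\mu\{\sup_hU_h^kf>C_1\}\le C\int f\log(e+f)\,d\mu.$$

PROOF. We first recall a form of Morse's covering theorem [9]. Consider a family of balls $S(y,h)$ with bounded radii, all contained in a set $R$. Suppose that $f$ has $\mu$-average greater than $t$ on each. Then the union of the balls $S(y,h/2)$ has outer measure at most

$$Ct^{-1}\int_{R\cap\{f>t/2\}}f\,d\mu. \tag{15}$$

To see this, give each point $w$ of the union the indicator of a ball $S(y,h)$ with $w\in S(y,h/2)$, and apply the selection rule. Suppose that $z$ lies in chosen balls $i$ and $j$, with $j$ in a later class. Then $(w_i-z)/h_i$ and $(w_j-z)/h_j$ are more than $1/2$ apart, since otherwise convexity would put $w_j$ in $S(y_i,h_i)$. So the overlap is bounded. On each ball, $fI_{\{f>t/2\}}$ has average greater than $t/2$, and (15) follows.

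There are $3^d$ shifted dyadic grids such that every ball lies in a cube of comparable size from one of them; see [7]. Split each grid into $s$ trees, each keeping every $s$th level, and keep only cubes below a fixed large size. For a large constant $s$, every $S(x,kh)$ lies in a cube $R$ of one of these trees whose children have diameter at most $h/2$. It suffices to treat the pairs $(x,h)$ assigned to one tree.

Let $\Omega_0$ be the union of the cubes on which $f$ has average greater than one. Then $\mu(\Omega_0)\le\int f\,d\mu$. Call a cube *low* if the average of $f$ is at most one on it and on all its ancestors. Cubes of measure zero are ignored.

For a child $Q$ of a low cube $R$, let $t(Q)$ be the supremum of the averages of $f$ over balls $S(y,h)\subset R$ with $Q\subset S(y,h/2)$. If there is no such ball, put $t(Q)=0$. Let $\mathcal F_t$ be the family of such children with $t(Q)>t$.

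If $Q\in\mathcal F_t$ strictly contains another member of $\mathcal F_t$, then $Q$ is low. By (15), the members strictly inside $Q$ then cover at most $C\mu(Q)/t$ of its measure. This is at most $\mu(Q)/2$ when $t\ge C_0$, a constant. Summing over generations and using (15) again,

$$\sum_{Q\in\mathcal F_t}\mu(Q)\le2\mu\Big(\bigcup\mathcal F_t\Big)\le Ct^{-1}\int_{\{f>t/2\}}f\,d\mu,\qquad t\ge C_0.$$

Integration in $t$ yields

$$\sum_{Q\in\mathcal F_{C_0}}t(Q)\mu(Q)\le C\int f\log(e+f)\,d\mu. \tag{16}$$

Let $x\notin\Omega_0$, and let $R$ be the cube assigned to $(x,h)$. It is low. Let $Q_x$ be its child containing $x$, so that $D_h(x)\ge\mu(Q_x)$. By (8), $G_h^{k-1}(x,\cdot)\le CI_{S(x,(k-1)h)}$. For $y$ in this ball and in a child $Q$, we have $U_hf(y)\le t(Q)$. Hence

$$U_h^kf(x)\le C_0+\frac C{\mu(Q_x)}\sum_{Q\in\mathcal F_{C_0},\ Q\text{ a child of }R}t(Q)\mu(Q).$$

The integral of $1/\mu(Q_x)$ over $R$ is at most $2^{sd}$. Sum over the low cubes $R$, and apply (16) and Markov's inequality with $C_1=C_0+1$. ∎

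**LEMMA 5.** *Assume* (1)–(4). *Then $U_h^jf\to f$ almost everywhere $(\mu)$ in each of these cases:*

(a) *$f\in L\log^{j-1}L$;*

(b) *the window case, with $f\in L\log L$;*

(c) *$f$ is integrable and the assumptions of Lemma 3 hold.*

*Also, $U_{h(n)}^jg_n\to g$ almost everywhere whenever the $g_n$ are uniformly bounded and converge to $g$ almost everywhere.*

PROOF. We use an argument familiar for martingales [1]. Suppose that $g_n\to g$ almost everywhere and that $\sup_n|g_n|$ is integrable. By (10),

$$\limsup_n|U_{h(n)}g_n-g|\le\sup_{n\ge N}|g_n-g|$$

almost everywhere, for each $N$. Hence $U_{h(n)}g_n\to g$. Iteration gives the last assertion. It also gives (a), because $M^{j-1}f$ is then integrable.

For (b) and (c), the function $fI_{\{|f|\le N\}}$ is covered by (a). Apply Lemma 4 or Lemma 3 to $|f|I_{\{|f|>N\}}/\varepsilon$, and let $N\to\infty$. ∎

We now pass to the sample. Normalize $K$ so that $K\le1$, and put

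$$d_i=\sum_jK((X_i-X_j)/h),\qquad P_{ij}=K((X_i-X_j)/h)/d_i.$$

Define $d_x$ and $P_{xj}$ in the same way, with $x$ in place of $X_i$. Let $P^j_{xi}$ be the probability that the corresponding random walk, started at $x$, is at index $i$ after $j$ steps. Then $m_n^{(k)}(x)=\sum_iP^k_{xi}Y_i$. Let $\Gamma$ be the event $\{d_x\ge nD_h(x)/2\}$.

**LEMMA 6.** *Assume* (3) *and* (4). *For $g\ge0$, $\tau\in\{0,1\}$, $j\ge1$ and $n\ge2j$,*

$$E\Big\{I_\Gamma\sum_iP^j_{xi}\,g(X_i)\,d_i^{-\tau}\Big\}\le C\sum_{l=1}^jU_h^l\big(g\,(1+nD_h)^{-\tau}\big)(x).$$

PROOF. We erase loops, as in [8]. Let $v_1$ be the first index visited, $v_2$ the index entered after the last visit to $v_1$, and so on. There are at most $2^j$ choices for the times of these last visits. The loops of a given length at a given index have total probability at most one. Therefore

$$P^j_{xi}\le2^j\sum_{l=1}^j\ \sum_{v_1,\dots,v_l\text{ distinct},\ v_l=i}P_{xv_1}P_{v_1v_2}\cdots P_{v_{l-1}v_l}.$$

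Condition on $X_{v_s}=y_s$ for $s\le l$. Then $d_{v_s}\ge c+Z_s$, where $Z_s$ is a sum of independent variables in $[0,1]$ with mean $b_s\ge nD_h(y_s)/2$. Chernoff's bound $P\{Z_s\le b_s/2\}\le e^{-b_s/8}$ gives

$$E(c+Z_s)^{-j}\le C(1+nD_h(y_s))^{-j}.$$

By Hölder's inequality, each $d_{v_s}$ in a denominator may be replaced by $1+nD_h(y_s)$, at the cost of a constant. On $\Gamma$, $1/d_x\le2/(nD_h(x))$. There are at most $n^l$ tuples, and integration over $y_1,\dots,y_l$ gives the assertion. ∎

## 3. Consistency

**THEOREM 1.** *Assume* (1)–(4), *and fix $k\ge2$. Then*

$$m_n^{(k)}(x)\to m(x)\quad\text{in probability for almost all }(\mu)\ x\in R^d$$

*under any one of the following conditions:*

(i) *$H=I_{[0,1]}$, the norm has property* (B), *and $E|Y|<\infty$;*

(ii) *$H=I_{[0,1]}$ and $E|Y|\log^+|Y|<\infty$;*

(iii) *$H$ is Lipschitz and satisfies* (5), *and $E|Y|<\infty$;*

(iv) *$E|Y|(\log^+|Y|)^{k-1}<\infty$.*

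PROOF. For an integer $N$, put $Y'=YI_{\{|Y|\le N\}}$ and $Y''=Y-Y'$. Let $m'(x)=E\{Y'\mid X=x\}$ and $g_N(x)=E\{|Y''|\mid X=x\}$. By Jensen's inequality, $g_N$ inherits the moment condition on $Y$.

By (10), $P(\Gamma)\to1$ for almost all $x$. On $\Gamma$, the weights $W_i=P^k_{xi}$ sum to one, and

$$|m_n^{(k)}(x)-m(x)|\le\Big|\sum_iW_i(Y_i'-m'(X_i))\Big|+\sum_iW_i|m'(X_i)-m'(x)|+\sum_iW_i|Y_i''|+g_N(x).$$

Given $X_1,\dots,X_n$, the first term has second moment at most

$$N^2\sum_iW_i^2\le N^2\sum_jP^{k-1}_{xj}\sum_iP_{ji}^2\le N^2\sum_jP^{k-1}_{xj}d_j^{-1}.$$

By Lemma 6, the expectation of this on $\Gamma$ is at most $CN^2\sum_{l<k}U_h^l((1+nD_h)^{-1})(x)$. It tends to zero for almost all $x$, by (10) and the last assertion of Lemma 5.

The expectation of the second term on $\Gamma$ is at most $C\sum_{l\le k}U_h^l|m'-m'(x)|(x)$. This tends to zero for almost all $x$, by Lemma 5 applied to $|m'-q|$ for all rational $q$.

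By Lemmas 6 and 5, the expectation of the third term on $\Gamma$ has upper limit at most $Cg_N(x)$ almost everywhere. Finally, $g_N\downarrow0$ almost everywhere as $N\to\infty$. ∎

The next two theorems show that, for the window, neither property (B) in (i) nor the restriction to fixed $k$ can be dropped.

**THEOREM 2.** *Let $K=I_{S(0,1)}$, let* (B) *fail, and assume* (1) *and* (6). *Let $\Phi\ge0$ be a Borel function with $\Phi(t)=o(t\log t)$ as $t\to\infty$. There is a pair $(X,Y)$ with $X$ bounded, $Y=m(X)\ge0$ and $EY+E\Phi(Y)<\infty$ that has the following property. For almost all $(\mu)$ $x$, there is a subsequence along which $m_n^{(k)}(x)\to\infty$ in probability for every $k\ge2$.*

**THEOREM 3.** *Let $K=I_{S(0,1)}$ for any norm, assume* (1) *and* (6), *and let $k(n)\to\infty$, however slowly. There is a pair $(X,Y)$ with $X$ bounded and $Y=m(X)\in\{0,1\}$ such that $m_n^{(k(n))}(x)$ fails to converge to $m(x)$ in probability on a set of $\mu$-measure at least $1/2$.*

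Both proofs place finite examples on rapidly decreasing scales, a standard device in differentiation theory. At stage $s$ we are given a finitely supported random vector $\xi_s$ and finitely many radii. We are also given a list of strict inequalities between these radii and distances of atoms. Take the $\xi_s$ independent, and put

$$X=\sum_s\varepsilon_s\xi_s.$$

A *cell of order $s$* is the set of values of $X$ with $\xi_1,\dots,\xi_s$ prescribed. Choose $n_s\ge s$ so that the following event has probability at least $1-1/s$ for each $n\ge n_s$: every cell of order $s$ receives between half and twice its expected number of observations. Call this event $\Lambda_{s,n}$. The choice of $n_s$ does not depend on the scales.

Now choose $\varepsilon_1,\varepsilon_2,\dots$ successively, so small that $X$ is bounded and determines every $\xi_s$. We also require that each radius $\rho$ of stage $s$ have an index $n\ge n_s$ with two properties:

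- Distinct cells of order $s-1$ are more than $h(n)$ apart.
- Inside each such cell, the listed inequalities for $\rho$ hold with $h(n)$ in place of $\rho$, and with arbitrary points of the corresponding cells of order $s$ in place of the atoms.

This is possible because the inequalities are strict. By (1) and (6), for fixed $\eta>0$ and all small $\varepsilon$, the interval $[\varepsilon\rho,\varepsilon\rho(1+\eta)]$ contains some $h(n)$ with $n\ge n_s$.

PROOF OF THE THEOREM 2. Take every fourth term of a long chain to get one of length $N+1$ with $h_{i+1}\le h_i/16$. By (7), $\|x_i\|,\|y_i\|>7h_i/8$ for $i\le N$. Discard the last term.

The balls $S(x_i,h_i)$ and $S(y_i,h_i)$ lie in $S(0,3h_i)$. Hence they contain no $x_j$ with $j\ne i$ and no $y_j$ with $j<i$. After slightly increasing the radii and perturbing the points, we may also assume that the points are distinct, $\|y_i\|<h_i$ and $\|x_i-y_i\|<h_i$. Assign the weights

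$$w(x_i)=\frac1i,\qquad w(y_i)=\frac1{i(i+1)},\qquad w(0)=\frac1{N+1}.$$

Since $w(0)+\sum_{j\ge i}w(y_j)=1/i$, each of the two balls has weight at most $2/i$. At bandwidth $h_i$, the transitions $x_i\to x_i$, $x_i\to y_i$ and $y_i\to0$ therefore have probabilities at least

$$\frac12,\qquad\frac1{2(i+1)},\qquad\frac i{2(N+1)}, \tag{17}$$

respectively.

Let $\xi_s$ have law proportional to $w$, with $N=N_s$. The total weight exceeds $\log N_s$, while the atoms other than the $x_i$ have total weight one. Choose $N_s$ so large that

$$\sum_s\frac s{\log N_s}<\infty,\qquad\sum_s\frac{\Phi(s(N_s+1))}{(N_s+1)\log N_s}<\infty.$$

Construct $X$ as above, and set

$$Y=\sup_s\,s(N_s+1)I_{\{\xi_s=0\}}.$$

Then $EY+E\Phi(Y)<\infty$. By the Borel–Cantelli lemma, for almost every $x$ and all large $s$, the coordinate $\xi_s$ of $x$ is one of the atoms $x_i$.

Take the index $n\ge n_s$ that corresponds to $h_i$. On $\Lambda_{s,n}$, the sample walk makes the transitions between the corresponding cells with probabilities at least a quarter of those in (17). Let it stay in the cell of $x_i$ for $k-2$ steps, then move to the cell of $y_i$, and then to the cell of $0$. Since $Y\ge0$,

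$$m_n^{(k)}(x)\ge8^{-k}\frac i{(i+1)(N_s+1)}\,s(N_s+1)\ge8^{-k}s/2.$$

This holds with probability at least $1-1/s$, for all $k\ge2$. ∎

PROOF OF THEOREM 3. Fix a unit vector $u$. At stage $s$, use the radius $3/2$ and the atoms $0,u,\dots,Lu$, where $L=L_s$. Give $0$ the weight $L^{3/4}$ and every other atom the weight one. Take the $L_s$ large, with $\sum_sL_s^{-1/4}\le1/2$, and put $Y=\sup_sI_{\{\xi_s=0\}}$. Then $P\{Y=0\}\ge1/2$.

Inside a cell of order $s-1$, the sample walk induces a reversible Markov chain on $L+1$ cells. The stationary weight of a cell is its sample count times the total count of itself and its neighbors. On $\Lambda_{s,n}$, up to a common factor, this weight is at least $L^{3/2}/4$ for the cell of $0$ and at most $16L$ for all the others together. For large $L$, the cell of $0$ thus has stationary probability at least $3/4$.

On the same event, all $L$-step transition probabilities are bounded below by a positive number depending only on $L$. So there is $k_s$, depending only on $L_s$, such that after any $k\ge k_s$ steps the walk is in the cell of $0$ with probability at least $1/2$.

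Before choosing the scales, increase $n_s$ so that $k(n)\ge k_s$ for $n\ge n_s$. At the index $n$ of stage $s$, we then have $m_n^{(k(n))}\ge1/2$ on the support of $\mu$ with probability at least $1-1/s$. Convergence fails wherever $m(x)=0$. ∎

## 4. Conclusion

Theorems 1 and 2, together with the consistency of $m_n^{(1)}$, give the following alternative.

**COROLLARY.** *Let $K=I_{S(0,1)}$, assume* (1), (2) *and* (6), *and fix $k\ge2$. The estimate $m_n^{(k)}(x)$ converges to $m(x)$ in probability at almost all $x$, for every distribution with $E|Y|<\infty$, if and only if the norm has property* (B). *When* (B) *fails, $E|Y|\log^+|Y|<\infty$ suffices, and no condition $E\Phi(|Y|)<\infty$ with $\Phi(t)=o(t\log t)$ does. The same statements hold for the twicing estimate $2m_n^{(1)}-m_n^{(2)}$.*

By Lemma 1, property (B) holds on the line and for all strictly convex norms, including $l_p$ with $1<p<\infty$. It fails for $l_1$ and $l_\infty$ when $d\ge2$. If the longest segment in the unit sphere has length exactly one, the corollary still applies, but Lemma 1 does not decide (B).

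Theorem 1 also covers any fixed number of boosting steps, since the boosting coefficients sum to one. Condition (5) holds for $e^{-t}$, $e^{-t^2}$, $1/(1+t^{d+\delta})$ and $(1-t^2)_+$, so it includes the three integrable examples of [5]. For their nonintegrable example we have only part (iv), and we do not know whether its logarithms are needed. An account of the distribution-free pointwise theory for a single pass is given in [6].
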